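# The least privacy loss for accurate clustering in a random union of subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A smart meter can mask a load profile, and an operator can still sort the users into groups. This paper determines how much privacy such clustering must cost. The loads in $\mathbb R^m$ come from $p$ subspaces of dimension $d$, with independent Gaussian bases and uniform unit coefficient vectors. Each meter applies an arbitrary randomized mechanism without knowing the subspaces. We prove that clustering forces reconstruction: if the clustering error is small, a party who knows the basis of a user's group can estimate that user's coefficients, up to sign, with an explicit correlation.

The bound is asymptotically exact. Let $d,p\to\infty$ with $\log p=O(d)$ and $m/\sqrt{d\log p}\to\infty$, and let $\lambda>0$ solve $\frac d2(\lambda-\log(1+\lambda))=\log p$. To first order, vanishing clustering error requires a leakage of $d\lambda/2$ nats and a Frobenius correlation of $\lambda/(1+\lambda)$. Gaussian noise followed by any fixed interval quantizer with at least two levels attains both limits when the operator knows the bases. If $m>d$ and the quantizer has public random shifts, sufficiently many users can replace that knowledge.

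**Keywords:** Subspace clustering, Quantization, Data privacy, Reconstruction, Föllmer process

## 1 Introduction

An operator groups households by consumption pattern for forecasting and demand response, but the readings also reveal what happens inside each household. Wang, Wang, and Xiong [1] model the groups as a union of subspaces and let each meter add noise and quantize. In their framework, an operator with many reports recovers and clusters the loads, and privacy rests on an intruder having only a few reports.

Clustering asks for much less than recovery. If the meter knew the subspaces, it could send its group label and nothing else. In [1] it does not know them, because they are learned from the reports. This raises a question about the two goals in the title of [1]. *How much must such a meter reveal about its user in order to be clustered, and can any mechanism reveal less than noise and quantization do?*

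This paper answers the question for random subspaces with Gaussian bases. The main contribution is a lower bound that holds for every mechanism and every number $m$ of time instants. It covers vector quantizers, hashes, and battery policies, and it assumes no limit on the length of a report. Whatever a report reveals about the group must be accompanied by a usable estimate of the user's position within the group.

The bound has the exact constant when $d,p\to\infty$, $\log p=O(d)$, $m\gg\sqrt{d\log p}$, and the error vanishes slowly enough. For example, if also $\log p=o(d)$, conveying a label worth $\log p$ nats costs $(1+o(1))\sqrt{d\log p}$ nats. The mechanism of [1], with a suitable noise level, attains this limit, and coarse quantization loses nothing. For fixed $p$ and vanishing error $\delta\ge e^{-O(d)}$, we obtain the answer up to a constant factor when $m$ is large enough. Earlier bounds either fix the form of the mechanism or treat two subspaces up to unspecified constants (Section 2.2).

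Section 2 gives the model, related work, and privacy measures. Section 3 states the results. Section 4 treats an operator who does not know the subspaces, and Section 5 concludes. The proofs are in Appendices 1–6.

## 2 Framework of privacy-preserving clustering

### 2.1 Problem formulation

Let $d,p\ge2$, and let $U_1,\dots,U_p\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,1)$ entries. Each user independently draws a label $z$ uniformly from $[p]$ and a coefficient vector $v$ from the uniform measure $\sigma$ on $\mathbb S^{d-1}$. The user's load is
$$X=Uv,\qquad U:=U_z .$$
Thus $U$ describes the group and $v$ describes the individual. Averaged over the bases, $X\sim\mathcal N(0,I_m)$. Logarithms are natural.

**Definition 1** A *mechanism* is a Markov kernel $Q(dy\mid x)$ from $\mathbb R^m$ to a standard Borel space. It may depend on $m,d,p$, but not on the realized bases. Each user independently reports $Y\sim Q(\cdot\mid X)$. The *clustering error* is
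$$\operatorname{err}(Q)=\min_{\hat z}P\big(\hat z(Y,U_1,\dots,U_p)\ne z\big).$$

Randomness disclosed to the operator is part of $Y$. The definition gives the bases to the operator, which only strengthens a lower bound. Section 4 relates it to clustering from the reports alone. We study two problems.

**(P1)** *What is the least privacy loss among all mechanisms with $\operatorname{err}(Q)\le\delta$?*

**(P2)** *Do noise and scalar quantization attain it?*

The answers are expressed through $R$, $\lambda_*>0$, and $\rho_*$, defined by
$$R=\log\frac p\delta,\qquad \frac d2\big(\lambda_*-\log(1+\lambda_*)\big)=R,\qquad \rho_*=\frac{\lambda_*}{1+\lambda_*}.\tag{1}$$
Since $\lambda-\log(1+\lambda)\le\min(\lambda,\lambda^2/2)$,
$$d\lambda_*\ge2\max\big(R,\sqrt{dR}\big).\tag{2}$$
If $R=O(d)$, then $\lambda_*$ and $\rho_*$ are $\Theta(\sqrt{R/d})$. If $R=o(d)$, both are $(2+o(1))\sqrt{R/d}$.

### 2.2 Related work

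Subspace classification and clustering under additive noise are studied in [2–4], and one-bit clustering of two-component mixtures in [5]. Ref. [6] computes the limiting mutual information for Gaussian designs and channels that act separately on each coordinate. These works fix the form of the observation, whereas (P1) optimizes over it. Our upper bound uses the familiar nearest-subspace rule.

The closest lower bounds concern the vector-in-subspace problem. One party holds a vector in $H$ or $H^\perp$, and the other knows the $d$-dimensional subspace $H\subset\mathbb R^{2d}$. Raz [7] gave a protocol with $O(\sqrt d)$ bits, and [8] implies a matching one-way bound for a gapped version. For interactive protocols, an $\Omega(d^{1/3})$ bound was proved for communication in [9] and for information in [10]. Ref. [11] recently proved the tight communication bound $\Omega(\sqrt d)$. The scale $\sqrt d$ for two groups is therefore expected. The new points here are the dependence on $p$ and $\delta$, the exact constant, and reconstruction from reports of unrestricted length.

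In differential privacy, [12] shows that perfect subspace clustering with probability $1-\delta$ needs a budget of at least $\log((1-\delta)/\delta)$. Refs. [13, 14] show that budgets far below the dimension prevent reconstruction, and [14] gives a matching attack on private linear regression. Our implication runs from accuracy to reconstruction, for all mechanisms. Minimizing leakage subject to utility is known in general as the privacy funnel [15].

Our proof uses the Föllmer process [16, 17] and follows a posterior moment matrix, as in stochastic localization [18]. Its algebraic step is modeled on the subharmonicity argument of Stein and Weiss [19].

### 2.3 Measures of data privacy

An intruder who knows nothing about the bases learns $I(X;Y)$. This is the numerator of the privacy index in [1]. An *informed party*, who knows the basis $U$ of the user's group, learns $I(v;Y\mid U)$. By the chain rule,
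$$I(X;Y)=I(U;Y)+I(v;Y\mid U).\tag{3}$$
Large mutual information need not give a useful estimate, so we also measure reconstruction. A mechanism can hide the sign of $v$ at no cost in clustering, so the measures ignore this sign.

**Definition 2** Let $S=E[vv^T\mid U,Y]$. The *Frobenius exposure* and the *energy exposure* are
$$\mathcal E_F=E\|S\|_F=\max_{\|\hat A\|_F\le1}E\langle\hat A,vv^T\rangle,\qquad 
\mathcal E_{\rm op}=E\|S\|_{\rm op}=\max_{\|\hat v\|=1}E\langle\hat v,v\rangle^2,$$
where the estimators $\hat A$ and $\hat v$ are functions of $(U,Y)$.

We have $\mathcal E_{\rm op}\le\mathcal E_F\le1$. With no report, the two exposures are $1/d$ and $1/\sqrt d$, respectively. When $m/d\to\infty$, the map $U/\sqrt m$ is nearly an isometry, so $\mathcal E_{\rm op}$ is asymptotically the share of the load's energy that the informed party can capture in one direction. By rotation invariance, knowing the group covariance $UU^T/d$ is as good as knowing $U$. An operator who has extracted the group patterns and labels is thus an informed party.

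## 3 Results: theoretical

### 3.1 Clustering guarantee for noise and quantization

Fix a scalar channel $\mathcal Q$. For $0<\kappa<1$, the meter computes, independently for each $i\in[m]$,
$$V_i=\kappa X_i+\sqrt{1-\kappa^2}\,N_i,\qquad N_i\sim\mathcal N(0,1),\qquad Y_i=\mathcal Q(V_i).\tag{4}$$
When $\mathcal Q$ is a $K$-level quantizer, this is the mechanism of [1] with noise variance $\kappa^{-2}-1$ and rescaled boundaries. The channel may also lose or corrupt symbols at random. Put
$$h_i=E[V_i\mid Y_i],\qquad J=Eh_i^2 .$$
The constant $J$ does not depend on $\kappa$, and it is positive for every interval quantizer with $K\ge2$. The operator uses the rule
$$\hat z=\arg\max_k\|U_k^Th\|.\tag{5}$$

**Theorem 1** *Fix $\mathcal Q$ with $J>0$. Let $d\to\infty$, $\delta\to0$, $R=O(d)$, and $m/\sqrt{dR}\to\infty$. There is a sequence $\lambda$ with*
$$\lambda_*\le\lambda\le\Big(1+6\sqrt{\log(1/\delta)/R}+o(1)\Big)\lambda_*\tag{6}$$
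*such that, for $\kappa^2=d\lambda/(mJ)$, rule (5) eventually has error at most $\delta$, and $I(X;Y)=(1+o(1))\,d\lambda/2$.*

The quantizer affects the required noise level through $J$. To first order, it does not affect the leakage.

### 3.2 Fundamental limit of any mechanism

The main result is not asymptotic. Let $c_d=d^{-1/(2\sqrt d)}(1+d^{-1/2})^{-2}$, which tends to 1 as $d\to\infty$.

**Theorem 2** *Let $m\ge1$, $d,p\ge2$, $0<\delta<1$, and $0<\eta<1/3$. Put*
$$\beta=4\delta+4e^{-\eta^2R/4},\qquad \nu=(1-\beta)(1-3\eta).$$
*Every mechanism with $\operatorname{err}(Q)\le\delta$ satisfies*
$$\mathcal E_F\ge\nu c_d\,\rho_*,\tag{7}$$
$$\mathcal E_{\rm op}\ge\nu c_d\,\rho_*-\beta-(\eta R)^{-1/2},\tag{8}$$
$$I(U;Y)\ge\nu R.\tag{9}$$

The proof reveals $U$ gradually to an observer who holds the report. The observer tracks the evidence that the report came from this basis, together with the posterior second moment of $v$. Both are driven by one symmetric tensor. The symmetry forces the posterior to move whenever the evidence moves, and accurate clustering requires the evidence to move far.

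### 3.3 Privacy from the information perspective

Exposure implies leakage.

**Proposition 1** *Every mechanism satisfies*
$$I(v;Y\mid U)\ge-\frac{d-1}2\log\big(1-\mathcal E_F+d^{-1/2}\big)-\frac12\log(ed).\tag{10}$$

Together, these results answer (P1) and (P2).

**Theorem 3** *Let $d\to\infty$, $\delta\to0$, and $R=O(d)$.*

*(a) For any $m$, every mechanism with $\operatorname{err}(Q)\le\delta$ satisfies*
$$\begin{aligned}
\mathcal E_F&\ge(1-o(1))\,\rho_*,\\
I(v;Y\mid U)&\ge(1-o(1))\,\tfrac d2\log(1+\lambda_*),\\
I(X;Y)&\ge(1-o(1))\,\tfrac d2\lambda_* .
\end{aligned}\tag{11}$$
*If also $R/\sqrt d\to\infty$ and $\delta=o(\rho_*)$, then $\mathcal E_{\rm op}\ge(1-o(1))\rho_*$.*

*(b) If $m/\sqrt{dR}\to\infty$, the mechanism of Theorem 1 attains all the bounds in (a) simultaneously, up to constant factors. If also $\log(1/\delta)=o(\log p)$, it attains them up to factors $1+o(1)$.*

When $p\to\infty$, we may take $\delta=1/\log p$ in (b), so that $R\sim\log p$. This gives the statement in the abstract. Three further consequences follow.

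(1) **When the two goals are compatible.** Let $m>d\to\infty$. The clustering error and the exposure can vanish together if and only if $\log p=o(d)$. This holds for either exposure. Sufficiency follows from Theorem 3(b) with $\delta=1/d$, and necessity follows from (8) with $\eta=R^{-1/4}$.

(2) **The loss beyond that point.** If $\log p\sim\frac d2(1-\log2)\approx0.153\,d$, then $\mathcal E_{\rm op}\ge\frac12-o(1)$ for every mechanism with vanishing error. An informed party then captures half of the energy of a user's coefficient vector on average, however the meter is designed.

(3) **Report length and local differential privacy.** A report of $B$ bits has $I(X;Y)\le B\log2$. An $\varepsilon$-locally differentially private report has $I(X;Y)\le\varepsilon$. By (2), under the assumptions of Theorem 3, both $B\log2$ and $\varepsilon$ must be at least $(1-o(1))\sqrt{d\log(p/\delta)}$.

## 4 Clustering without knowledge of the subspaces

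Suppose the operator sees only the reports of $n$ users and assigns labels in $[p]$. Its *unsupervised error* is the expected fraction of wrong labels after the best permutation of the group names.

A *shifted quantizer* has boundaries $-\infty=\omega_0<\dots<\omega_K=\infty$, with $K\ge2$. For each reading it draws an independent $\zeta_i\sim\mathcal N(0,1)$ and outputs $(\zeta_i,l)$, where $V_i-\zeta_i\in[\omega_{l-1},\omega_l)$. It has $J>0$, so Theorems 1 and 3 apply to it.

**Proposition 2** *(a) For every mechanism and every clustering method, the unsupervised error is at least $\operatorname{err}(Q)-\sqrt{p\log p/(2n)}$.*

*(b) Fix $m>d$, $p$, and $\kappa$, and use (4) with a shifted quantizer. As $n\to\infty$, the matrices $U_kU_k^T$ can be estimated consistently, up to order, from the reports alone. There is a method whose unsupervised error is at most the error of (5) plus $o(1)$.*

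Hence, for $m>d\to\infty$ and $\log p=o(d)$, an operator with enough users can learn the group patterns and almost all labels while the exposure of each user vanishes. This protection holds against the operator itself.

## 5 Conclusion and discussions

In a random union of subspaces, a meter that does not know the subspaces cannot reveal its group without partly revealing its user. In the range of Theorem 3(b) with $\log(1/\delta)=o(\log p)$, the least possible loss is given by (1) and (11), and noise with scalar quantization attains it.

We have not determined the exact constant for fixed $p$, or the least energy exposure when $R=O(\sqrt d)$. Proposition 2(b) gives neither an efficient algorithm nor a bound on the number of users. Feedback from the operator and secret keys shared by the meters lie outside Definition 1.

## Appendix 1

### Proof of Theorem 1

*Clustering error.* Fix $\xi\in(0,1/2)$. Put $x=\log(8/\delta)$ and $\lambda'=(1+1/R)\lambda_*$, and define $\lambda$ by
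$$(1-\xi)\sqrt{d\lambda}=\sqrt{2x}+\sqrt{d\lambda'+1+2\sqrt{dx}}.\tag{12}$$
Then $\lambda\ge\lambda_*$. By (2),
$$(1-\xi)\sqrt{\lambda/\lambda_*}\le\sqrt{x/R}+\sqrt{1+\tfrac3{2R}+\sqrt{x/R}}\le1+\tfrac32\sqrt{\log(1/\delta)/R}+o(1).\tag{13}$$
In particular, $d\lambda=O(\sqrt{dR})$ and $\kappa\to0$.

Let $\bar h=h/\|h\|$. The variables $h_i$ are sub-Gaussian by Jensen's inequality. Thus $\langle V,h\rangle$ and $\|h\|^2$ are sums of $m$ i.i.d. sub-exponential variables with fixed laws and mean $J$. By Bernstein's inequality, $h\ne0$ and $\langle V,\bar h\rangle\ge(1-\xi)\sqrt{mJ}$, except with probability $4e^{-cm}$, where $c=c(\xi,\mathcal Q)>0$. Since $m/R\to\infty$, this probability is eventually below $\delta/8$.

Write $X=\kappa V+\sqrt{1-\kappa^2}\,G$, where $G\sim\mathcal N(0,I_m)$ is independent of $(V,Y)$. Outside a further event of probability $e^{-x}=\delta/8$,
$$\langle X,\bar h\rangle\ge(1-\xi)\sqrt{d\lambda}-\sqrt{2x}.$$
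Given $v$, the matrix $U(I-vv^T)$ is independent of $(X,Y)$. Hence $\|U^T\bar h\|^2$ equals $\langle X,\bar h\rangle^2$ plus a $\chi^2_{d-1}$ variable. We use the bound $P(\chi_k^2\le k-2\sqrt{kx})\le e^{-x}$ from [20]. With (12), it gives $\|U^T\bar h\|^2\ge d(1+\lambda')$ with probability at least $1-3\delta/8$.

For $k\ne z$, the variable $\|U_k^T\bar h\|^2$ is $\chi_d^2$. The Chernoff bound and the convexity of $\lambda-\log(1+\lambda)$ give
$$p\,P\big(\chi^2_d\ge d(1+\lambda')\big)\le p\,e^{-\frac d2(\lambda'-\log(1+\lambda'))}\le pe^{-R-1}=\delta/e.$$
The total error is below $\delta$. Now let $\xi\to0$ slowly enough. Squaring (13) and using $\log(1/\delta)\le R$ gives (6).

*Leakage.* The pairs $(X_i,Y_i)$ are i.i.d., and $X_1-V_1-Y_1$ is a Markov chain. Hence
$$I(X;Y)=m\big[I(X_1;V_1)-I(X_1;V_1\mid Y_1)\big].$$
Here $X_1$ is the output of a Gaussian channel with input $V_1$ and signal-to-noise ratio $s=\kappa^2/(1-\kappa^2)$. For a fixed input of finite variance, the mutual information divided by $s$ is at most half the variance, and it tends to that value as $s\to0$ [21, Lemma 1]. Apply this to $V_1$ and, by dominated convergence, to $V_1$ given $Y_1$. Since $E\operatorname{Var}(V_1\mid Y_1)=1-J$, the bracket equals $sJ/2+o(s)$. Thus $I(X;Y)=(1+o(1))\,d\lambda/2$. □

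## Appendix 2

### Supporting lemmas for Theorem 2

In this appendix, $Y$ takes finitely many values and $Q(y\mid x)$ is bounded below by a positive constant. Appendix 3 removes this restriction. Define, for $W\in\mathbb R^{m\times d}$,
$$f_y(x)=\frac{Q(y\mid x)}{P(Y=y)},\qquad A_y(W)=\int ww^Tf_y(Ww)\,\sigma(dw),\qquad Z_y=\operatorname{tr}A_y .$$
By Bayes' rule, $Z_y$ is the density of $U$ given $Y=y$ relative to the standard Gaussian law, and $S=A_Y(U)/Z_Y(U)$.

**Lemma 1** *If $\operatorname{err}(Q)\le\delta$, then $P(Z_Y(U)\le\Lambda)\le4\delta+\sqrt{8\delta\Lambda/p}$ for every $\Lambda>0$.*

*Proof* Fix $y$. Let $E_0$ denote expectation over independent standard Gaussian $U_1,\dots,U_p$, and put $L_k=Z_y(U_k)$. The Bayes error given $Y=y$ is
$$\delta_y=\frac1pE_0\Big[\sum_kL_k-\max_kL_k\Big].$$
Put $\bar L_k=L_k\mathbf 1_{\{L_k\le\Lambda\}}$ and $\pi=E_0\bar L_k=P(Z_Y(U)\le\Lambda\mid Y=y)$. We may assume $\pi>0$. Let $H=\sum_k\bar L_k$ and $F=\sum_{j\ne k}\bar L_j\bar L_k$. Then
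$$F\le H^2-\max_k\bar L_k^2\le2H\big(H-\max_k\bar L_k\big).$$
The sum of all terms but the largest is nondecreasing in each term. With $0/0=0$, the Cauchy–Schwarz inequality therefore gives
$$p\delta_y\ge E_0\frac F{2H}\ge\frac{(E_0F)^2}{2E_0[FH]}.$$
By independence, $E_0F=p(p-1)\pi^2$ and $E_0[FH]\le p(p-1)\pi^2(2\Lambda+p\pi)$. Since $p-1\ge p/2$, we obtain $\pi^2\le4\delta_y\pi+8\delta_y\Lambda/p$. Thus $\pi\le4\delta_y+\sqrt{8\delta_y\Lambda/p}$. Average over $y$ and apply Jensen's inequality. □

The next lemma is the source of the exact constant. Norms of tensors are Euclidean.

**Lemma 2** *Let $S$ be a positive semidefinite $d\times d$ matrix of trace one, with $a=\|S\|_F$ and $\rho=\|S\|_{\rm op}$. Let $T$ be a fully symmetric $d\times d\times d$ tensor. Put*
$$\mu_l=\sum_jT_{jjl},\qquad\Gamma_{jkl}=T_{jkl}-S_{jk}\mu_l,\qquad u_l=\frac1a\sum_{j,k}S_{jk}\Gamma_{jkl}.$$
*Then, for $0<\epsilon\le1$,*
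$$\|\Gamma\|^2-(1-\epsilon)\|u\|^2\ge\frac{2(1-a)^2}{d+1+2/\epsilon}\|\mu\|^2,\tag{14}$$
$$\|\Gamma\|^2\ge\tfrac12(a^2-\rho^2)\|\mu\|^2.\tag{15}$$

*Proof* Write $\Gamma_{jkl}=\Gamma'_{jkl}+S_{jk}u_l/a$. The two terms are orthogonal, so the left side of (14) is $\|\Gamma'\|^2+\epsilon\|u\|^2$. Contracting the last two indices and using the symmetry of $T$ gives
$$((I-S)\mu)_j=\sum_k\Gamma_{jkk}=\sum_k\Gamma'_{jkk}+(Su)_j/a.$$
The tensor $\Gamma'$ is symmetric in its first two indices. For a unit vector $e$, it follows that $\sum_{j,k}e_j\Gamma'_{jkk}=\langle\Gamma',C\rangle$, where $C_{jkl}=\frac12(e_jI_{kl}+e_kI_{jl})$ and $\|C\|^2=(d+1)/2$. Since $\rho\le a\le1$,
$$(1-a)\|\mu\|\le\|(I-S)\mu\|\le\sqrt{\tfrac{d+1}2}\,\|\Gamma'\|+\|u\|\le\Big(\frac{d+1}2+\frac1\epsilon\Big)^{1/2}\big(\|\Gamma'\|^2+\epsilon\|u\|^2\big)^{1/2}.$$
This proves (14).

Next, $\Gamma_{jkl}-\Gamma_{lkj}=S_{lk}\mu_j-S_{jk}\mu_l$. The left side has squared norm at most $4\|\Gamma\|^2$. The right side has squared norm $2a^2\|\mu\|^2-2\|S\mu\|^2$. This proves (15). □

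*The process.* Fix $y$ and drop it from the notation. Under a measure $P_0$, let $(W_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^{m\times d}$, with filtration $\mathcal F_s$. Put $f_s(x)=Ef(x+\sqrt{1-s}\,G)$, where $G\sim\mathcal N(0,I_m)$. Define
$$A_s=E_0[A(W_1)\mid\mathcal F_s]=\int ww^Tf_s(W_sw)\,\sigma(dw),\qquad Z_s=\operatorname{tr}A_s,\qquad S_s=A_s/Z_s .$$
The martingale $A_s$ is bounded and continuous on $[0,1]$, and $Z_s$ is bounded away from zero. Also $Z_0=1$ and $S_0=I/d$.

For $s<1$ the function $f_s$ is smooth with bounded derivatives. Itô's formula gives
$$dA_{jk}=Z\sum_{i,l}T^i_{jkl}\,dW_{il},\qquad T^i_{jkl}=\frac1{Z_s}\int w_jw_kw_l\,\partial_if_s(W_sw)\,\sigma(dw).$$
For each $i\in[m]$, the tensor $T^i$ is fully symmetric. Define $\mu^i,\Gamma^i,u^i$ from $(S_s,T^i)$ as in Lemma 2, and define the clock
$$\tau_s=\int_0^s\sum_i\|\mu^i_{s'}\|^2\,ds'.$$
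Then $dZ=Z\sum_{i,l}\mu^i_l\,dW_{il}$. The two-sided bounds on $Z$ imply that $\tau_1$ is integrable.

Let $dP_1=Z_1\,dP_0$. Under $P_1$, the triple $(W_1,Z_1,S_1)$ has the law of $(U,Z_Y(U),S)$ given $Y=y$. By Girsanov's theorem, $d\tilde W_{il}=dW_{il}-\mu^i_l\,ds$ defines a $P_1$-Brownian motion. Itô's formula gives
$$dS_{jk}=\sum_{i,l}\Gamma^i_{jkl}\,d\tilde W_{il},\qquad \log Z_s=\int_0^s\sum_{i,l}\mu^i_l\,d\tilde W_{il}+\frac{\tau_s}2.\tag{16}$$
So $S_s$ is a bounded $P_1$-martingale. Its norms $a_s=\|S_s\|_F\in[d^{-1/2},1]$ and $\rho_s=\|S_s\|_{\rm op}$ are submartingales.

Let $s(t)=\inf\{s:\tau_s\ge t\}\wedge1$. Finally, put
$$D=(\sqrt d+1)^2,\qquad \psi(a)=\frac a{1-a}+\log(1-a).$$
Since $\psi'(a)=a/(1-a)^2$, the function $\psi$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$. By (1), $\psi(\rho_*)=2R/d$.

**Lemma 3** *For every $t>0$,*
$$E_1a_{s(t)}\ge d^{-1/(2\sqrt d)}\,\psi^{-1}(t/D)\,P_1(\tau_1\ge t).\tag{17}$$
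*Moreover,*
$$\int_0^\infty E_1\big[(a_{s(t)}^2-\rho_{s(t)}^2)\mathbf 1_{\{\tau_1\ge t\}}\big]\,dt\le2.\tag{18}$$

*Proof* Take $\epsilon=d^{-1/2}$, so that $d+1+2/\epsilon=D$, and put $b_s=a_s^{1+\epsilon}$. By (16) and (14), the drift of $b$ is
$$\frac{1+\epsilon}2a^{\epsilon-1}\sum_i\big(\|\Gamma^i\|^2-(1-\epsilon)\|u^i\|^2\big)\,ds\ \ge\ g(b)\,d\tau,$$
where
$$g(b)=\frac{1+\epsilon}D\,b^{-\frac{1-\epsilon}{1+\epsilon}}\Big(1-b^{\frac1{1+\epsilon}}\Big)^2 .$$
On $(0,1]$, the function $g$ is a product of nonnegative, decreasing, convex functions. It is therefore decreasing and convex.

Define $\alpha(t)\in[d^{-1/2},1)$ by $\psi(\alpha(t))=\psi(d^{-1/2})+t/D$, and put $B=\alpha^{1+\epsilon}$. Then $B'=g(B)$ and $B(0)=b_0$. Consider
$$M_s=\frac{b_s-B(\tau_s)}{g(B(\tau_s))}.$$
Writing $B=B(\tau_s)$, its drift is at least
$$\frac{g(b)-g(B)-g'(B)(b-B)}{g(B)}\,d\tau\ge0 .$$
The process $M$ stopped at $s(t)$ is bounded, so $E_1M_{s(t)}\ge M_0=0$.

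On $\{\tau_1\ge t\}$ we have $M_{s(t)}=(b_{s(t)}-B(t))/g(B(t))$. On the complement we have $M_{s(t)}\le b_{s(t)}/g(B(t))$, because $g\circ B$ is decreasing. Hence
$$E_1b_{s(t)}\ge B(t)\,P_1(\tau_1\ge t).$$
Now (17) follows from $a\ge b$ and $B(t)\ge d^{-\epsilon/2}\alpha(t)\ge d^{-\epsilon/2}\psi^{-1}(t/D)$.

By the Itô isometry, $E_1\int_0^1\sum_i\|\Gamma^i\|^2ds=E_1a_1^2-1/d\le1$. Then (15) gives $E_1\int_0^1(a_s^2-\rho_s^2)\,d\tau_s\le2$. The change of variable $t=\tau_s$ gives (18). □

## Appendix 3

### Proof of Theorem 2

*Reduction.* Take increasing finite partitions that generate the σ-field of the report. At stage $k$, report only the cell containing $Y$, and replace it by a uniformly random cell with probability $1/k$. This mechanism satisfies the assumptions of Appendix 2. By martingale convergence, its clustering error tends to $\operatorname{err}(Q)$.

By Jensen's inequality and data processing, degrading a report cannot increase $\mathcal E_F$, $\mathcal E_{\rm op}$, or $I(U;Y)$. The right sides of (7)–(9) are continuous in $\delta$. It therefore suffices to treat the mechanisms of Appendix 2. We may also assume $\beta<1$.

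Below, $P$ and $E$ denote the average of $P_1$ over the law of $Y$. Inequalities (17) and (18) are preserved by this averaging.

*The clock must run long.* Put $t_0=2(1-3\eta)R$ and $t_1=2(1-2\eta)R$. Lemma 1 with $\Lambda=e^{(1-\eta)R}$ gives
$$P\big(\log Z_1\le(1-\eta)R\big)\le4\delta+3e^{-\eta R/2}.$$
Suppose that $\log Z_1>(1-\eta)R$ and $\tau_1<t_1$. Then the martingale part of $\log Z$ in (16) exceeds $\eta R$ while its quadratic variation is below $t_1$. By the exponential martingale inequality, this has probability at most $e^{-\eta^2R^2/(2t_1)}\le e^{-\eta^2R/4}$. Thus
$$P(\tau_1<t_1)\le\beta.\tag{19}$$

*The three bounds.* By (16) and (19),
$$I(U;Y)=E\log Z_1=\tfrac12E\tau_1\ge\tfrac12(1-\beta)t_1\ge\nu R.$$
This is (9).

For $t\in[t_0,t_1]$, the concavity of $\psi^{-1}$ gives $\psi^{-1}(t/D)\ge(1-3\eta)(d/D)\rho_*$. By (17) and (19),
$$Ea_{s(t)}\ge\nu c_d\,\rho_*.\tag{20}$$
Since $a$ is a submartingale, $\mathcal E_F=Ea_1\ge Ea_{s(t)}$. This proves (7).

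The interval $[t_0,t_1]$ has length $2\eta R$. By (18), it contains a point $t$ with
$$E\big[(a_{s(t)}^2-\rho_{s(t)}^2)\mathbf 1_{\{\tau_1\ge t\}}\big]\le\frac1{\eta R}.$$
Use $a-\rho\le\sqrt{a^2-\rho^2}$ on $\{\tau_1\ge t\}$, and $a-\rho\le1$ elsewhere. Then
$$\mathcal E_{\rm op}=E\rho_1\ge E\rho_{s(t)}\ge Ea_{s(t)}-(\eta R)^{-1/2}-\beta.$$
With (20), this proves (8). □

## Appendix 4

### Proof of Proposition 1

Let $\pi$ be the law of $v$ given $(U,Y)$. Since $v$ is independent of $U$, we have $I(v;Y\mid U)=E\,\mathrm{KL}(\pi\|\sigma)$.

Multiply a sample from $\pi$ by an independent $\chi_d$ radius. The product has second moment matrix $d\cdot S$, of trace $d$, and its divergence from $\mathcal N(0,I_d)$ equals $\mathrm{KL}(\pi\|\sigma)$. The Gaussian maximum entropy property gives
$$\mathrm{KL}(\pi\|\sigma)\ge-\frac12\sum_j\log(d\ell_j),\tag{21}$$
where $\ell_j$ are the eigenvalues of $S$. We may assume that they are positive, since otherwise the divergence is infinite.

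Put $a=\|S\|_F$. Let $x_1$ be the larger root of $x^2+(1-x)^2/(d-1)=a^2$, and let $x_0=(1-x_1)/(d-1)\in(0,1/d]$. The Cauchy–Schwarz inequality gives $(1-\ell_j)^2\le(d-1)(a^2-\ell_j^2)$, so every $\ell_j\le x_1$. We claim that
$$\sum_j\log\ell_j\le\log x_1+(d-1)\log x_0.\tag{22}$$

If $x_0=x_1$, then $S=I/d$ and equality holds. Otherwise, let $q$ be the quadratic that is tangent to $\log$ at $x_0$ and equals it at $x_1$. Since $\log'''>0$, the Hermite remainder $\log x-q(x)$ has the sign of $(x-x_0)^2(x-x_1)$. So $\log\le q$ on $(0,x_1]$. The lists $(\ell_j)$ and $(x_1,x_0,\dots,x_0)$ have the same sum and the same sum of squares. Therefore $\sum_jq(\ell_j)=q(x_1)+(d-1)q(x_0)$, which proves (22).

Finally, $1\ge x_1\ge a-\sqrt{d-1}\,x_0\ge a-d^{-1/2}$ and $(d-1)\log\frac d{d-1}\le1$. Hence (21) and (22) give
$$\mathrm{KL}(\pi\|\sigma)\ge-\frac{d-1}2\log\big(1-a+d^{-1/2}\big)-\frac12\log(ed).$$
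The right side is convex in $a$, so Jensen's inequality gives (10). □

## Appendix 5

### Proof of Theorem 3

Under the assumptions, $R\to\infty$, $\lambda_*=O(1)$, and $\rho_*=\Theta(\sqrt{R/d})$. In particular, $\rho_*$ is bounded away from 1, $d^{-1/2}=o(\rho_*)$, and $\log(ed)=o(d\rho_*)$.

(a) Take $\eta=R^{-1/4}$ in Theorem 2, so that $\nu c_d\to1$. The first bound in (11) is (7). Substituting it into (10) and using $-\log(1-\rho_*)=\log(1+\lambda_*)$ gives the second. The third follows from (3), (9), and the identity $R+\frac d2\log(1+\lambda_*)=\frac d2\lambda_*$.

If $R/\sqrt d\to\infty$, then $R\rho_*^2\to\infty$. Take instead $\eta=\max\{R^{-1/4},(R\rho_*^2)^{-1/2}\}$. Then $\eta\to0$, and both $(\eta R)^{-1/2}$ and $e^{-\eta^2R/4}$ are $o(\rho_*)$. With $\delta=o(\rho_*)$, the last claim follows from (8).

(b) By Theorem 1 and (3), $I(v;Y\mid U)\le I(X;Y)\le(7+o(1))\,d\lambda_*/2$. Then (10) gives $\mathcal E_F=O(\lambda_*)$. The quantities $\lambda_*$, $\log(1+\lambda_*)$, and $\rho_*$ have the same order, and $\mathcal E_{\rm op}\le\mathcal E_F$. This proves the first claim.

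If $\log(1/\delta)=o(\log p)$, Theorem 1 gives $I(X;Y)=(1+o(1))\,d\lambda_*/2$. By (3) and (9),
$$I(v;Y\mid U)\le(1+o(1))\tfrac d2\lambda_*-(1-o(1))R=(1+o(1))\tfrac d2\log(1+\lambda_*).$$
Now (10) gives $1-\mathcal E_F+d^{-1/2}\ge(1-\rho_*)^{1+o(1)}$. Therefore $\mathcal E_{\rm op}\le\mathcal E_F\le(1+o(1))\rho_*$. □

## Appendix 6

### Proof of Proposition 2

(a) Condition on the bases, all reports, and the method's randomness. The true labels $z_1,\dots,z_n$ are then independent. For each fixed permutation of the group names, the number of correct labels is a sum of $n$ independent indicators. Its conditional mean is at most the sum over users of the largest posterior probability of a label. That sum has expectation $n(1-\operatorname{err}(Q))$. By Hoeffding's lemma, maximizing over the $p!$ permutations adds at most $\sqrt{(n/2)\log p!}$ in expectation. Divide by $n$ and use $\log p!\le p\log p$.

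(b) Given the bases, the reports are i.i.d., so their infinite sequence almost surely determines their common law. Given also the shifts $\zeta$, the probability that all readings fall in the lowest bin is the distribution function of $V$ at $(\omega_1+\zeta_i)_{i\in[m]}$. This function is continuous, and $\zeta$ has full support. So the law of a report determines the law of $V$. Dividing characteristic functions then determines the law of $X$ given the bases.

Since $m>d$, the $p$ subspaces are almost surely distinct. They are the only $d$-dimensional subspaces to which this law gives positive mass. The conditional second moment of $X$ on the $k$th subspace is $U_kU_k^T/d$.

Let $\Sigma_1,\dots,\Sigma_p$ be the matrices $U_kU_k^T$ ordered by their traces, which are almost surely distinct. We have shown that the measurable map from $(\Sigma_k)$ to the law of a report is injective on a set of full measure. Hence each $\Sigma_k$ is almost surely a measurable function of the sequence of reports. By martingale convergence, its conditional expectation $\hat\Sigma_k$ given the first $n$ reports converges to it almost surely.

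Assign each user to $\arg\max_kh^T\hat\Sigma_kh$. Rule (5) almost surely has no ties, so for the first user the two rules eventually agree, up to the ordering of the groups. By exchangeability, the expected fraction of users on which they disagree tends to zero. □
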